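\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sp}{Sp}

\title{Bulk fluctuations of symplectic Young diagrams\\ and approximate eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew Howe duality for $\Sp_{2n}\times\Sp_{2k}$ turns a uniformly random $n\times 2k$ zero-one matrix into a random Young diagram, whose rows form a determinantal point process on $\{1,\dots,n+k\}$. Nazarov and Selemenchuk showed that, as $n$ and $k$ grow proportionally, the correlation kernel converges to the discrete sine kernel at bulk points away from the origin. We give a short proof that needs only the diagonalization of one symmetric matrix and Bessel's inequality. A coordinate vector is an integral of cut-off sine waves, and the kernel almost preserves the waves of low frequency and almost annihilates the others. No asymptotics of orthogonal polynomials and no limit theorems for operators are used. The proof gives an error bound $O((n+k)^{-1/12})$, uniform in the ratio $n/k$, at sites separated from the right end of the lattice by a fixed fraction of its length.
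\end{abstract}

\noindent\textbf{Keywords:} Young diagrams, symplectic groups, skew Howe duality, discrete sine kernel.

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Fill an $n\times 2k$ matrix with independent fair bits. Proctor's algorithm \cite{Proctor} converts it into a pair of King tableaux whose shapes are complementary in the $n\times k$ rectangle. This is the combinatorial form of skew Howe duality \cite{Howe} for $\Sp_{2n}\times\Sp_{2k}$. The shape $\lambda$ of the first tableau is a random Young diagram. Its law and its limit shape were found by Nazarov, Postnova and Scrimshaw \cite{NPS}. For general linear groups the analogous construction gives the Krawtchouk ensemble, whose asymptotics are well understood \cite{Johansson,BKMM,BO}.

Put $N=n+k$, $K=2N$ and $H=n/K$. In the coordinates $a_i=\lambda_i+n-i+1\in\{1,\dots,N\}$ the law of $\lambda$ is
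\begin{equation}\label{eq:measure}
 \mu_{n,k}(\{a_i\})=\frac1{Z_{n,k}}\prod_{i<j}(a_i^2-a_j^2)^2\prod_{i=1}^n a_i^2\,w(a_i),
 \qquad w(a)=\binom{2N}{N+a}.
\end{equation}
Let $p_0,\dots,p_{N-1}$, with $\deg p_\ell=\ell$, be the polynomials that satisfy $\sum_{a=1}^N p_\ell(a^2)p_{\ell'}(a^2)\,a^2w(a)=\delta_{\ell\ell'}$. The correlation kernel of \eqref{eq:measure} is
\begin{equation}\label{eq:kernel}
 P(a,b)=|ab|\sqrt{w(a)w(b)}\,\sum_{\ell=0}^{n-1}p_\ell(a^2)\,p_\ell(b^2),
 \qquad a,b\in\{-N,\dots,N\}.
\end{equation}
In the notation of \cite{NS} it is $\mathcal K(a/n,b/n)$, and the point $u=\frac1H(x+\frac iK)$ there is the site $a=xK+i$, with $xK$ rounded to the lattice. The limit density is
\begin{equation}\label{eq:rho}
 \rho(x)=\frac1\pi\cos^{-1}\left(\frac{1-4H}{\sqrt{1-4x^2}}\right),\qquad |x|<\tfrac12 .
\end{equation}
This expression is real exactly when $|x|\le x_*:=\sqrt{2H(1-2H)}$. For $x_*<|x|<\frac12$ we set $\rho(x)=0$ if $H<\frac14$ and $\rho(x)=1$ if $H>\frac14$, which makes $\rho$ continuous in $(H,x)$. Our subject is the main theorem of Nazarov and Selemenchuk \cite{NS}.

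\begin{thm}[Sine kernel limit]\label{thm:main}
Fix $0<H<\frac12$ and $x\in(-\frac12,\frac12)$ with $0<|x|\le x_*$. Let $K\to\infty$ with $n=HK$, and let $m=xK+O(1)$ be an integer. Then for all $i,j\in\ZZ$
\begin{equation}\label{eq:main}
 \lim_{K\to\infty}\frac{P(m+i,m+j)}{P(m,m)}=\frac{\sin\bigl(\pi\rho(x)(i-j)\bigr)}{\pi\rho(x)(i-j)},
\end{equation}
where the right side is read as $1$ if $\rho(x)(i-j)=0$.
\end{thm}

In \cite{NS} the range is given as $x\in(-\frac12,\frac12)$. The condition $0<|x|\le x_*$ cannot be dropped: for every other $x$ the printed formula is undefined or false (Remark~\ref{rem:range}). So Theorem~\ref{thm:main} covers all the cases in which it holds.

The proof in \cite{NS} obtains the $p_\ell$ from Krawtchouk polynomials by a Christoffel transformation and applies steepest descent. A shorter route is due to Nazarov, Nikitin and Selemenchuk \cite{NNS}, and it is the work closest to ours. They show that $P$ is the Krawtchouk kernel minus its reflection \cite[(3.22)]{NNS}. They control the reflected term by the Christoffel--Darboux formula and stability under shifts of the rank, and then transfer the limit from the Krawtchouk ensemble \cite[Proposition 3.5]{NNS}. Their method also treats other weights and edge regimes. It takes the sine limit of the Krawtchouk kernel as an input. That limit can be derived from asymptotics of the polynomials \cite{BKMM}, or, following Borodin and Olshanski \cite{BO}, from strong resolvent convergence of difference operators and the spectral analysis of the limit operator on $\ell^2(\ZZ)$; see also \cite{Gorin}.

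We need neither the transfer nor this input. We estimate $P$ directly, for finite $n$ and $k$. Write
\[
 S_\rho(r)=\frac1\pi\int_0^{\pi\rho}\cos(r\theta)\,d\theta,
 \qquad\text{so that}\quad S_\rho(0)=\rho,\quad S_\rho(r)=\frac{\sin\pi\rho r}{\pi r}\quad(r\ne0).
\]

\begin{thm}[Uniform estimate]\label{thm:uniform}
Fix $\eta>0$. For all $n,k\ge1$ and all integers $1\le a\le N$ and $1\le b\le(\frac12-\eta)K$,
\[
 P(a,b)=S_\rho(a-b)-S_\rho(a+b)+O(K^{-1/12}),\qquad \rho=\rho(b/K),
\]
where $H=n/K$ and the implied constant depends only on $\eta$.
\end{thm}

The idea of viewing a correlation kernel as a spectral projection of a tridiagonal matrix is taken from \cite{BO}. A spectral interpretation of the Christoffel transform is also given in \cite[Appendix B]{NNS}. Our matrix is the classical Krawtchouk difference operator \cite[Section 9.11]{KLS} restricted to odd functions. Cut-off waves are the usual Weyl sequences of spectral theory, and inequality \eqref{eq:residual} below is the simplest case of the Davis--Kahan bound \cite{DK}. What we add is the observation that integrating this inequality over the frequency already gives the kernel, entry by entry.

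Section~\ref{sec:matrix} diagonalizes the matrix, Section~\ref{sec:waves} constructs its approximate eigenvectors, and Section~\ref{sec:limit} proves Theorem~\ref{thm:uniform} and deduces Theorem~\ref{thm:main} whenever $\rho(x)>0$. These three sections are the whole proof in the bulk, and they quote no result from the literature. The Conclusion lists two questions. The Appendix treats the one remaining case, the edge $|x|=x_*$ with $H<\frac14$, where the right side of \eqref{eq:main} has a meaning only by convention.

\section{Random symplectic diagrams and a tridiagonal matrix}\label{sec:matrix}

We regard vectors in $\RR^N$ as functions on $\{1,\dots,N\}$, extended by zero at $0$ and $N+1$. The norm is Euclidean, and $e_1,\dots,e_N$ is the standard basis. By the definition of the $p_\ell$, the vectors
\[
 \psi_\ell(a)=a\,p_\ell(a^2)\sqrt{w(a)},\qquad 0\le\ell<N,
\]
form an orthonormal basis. Hence the matrix $P=[P(a,b)]_{a,b=1}^N$ is the orthogonal projection onto the span of $\psi_0,\dots,\psi_{n-1}$. Define a symmetric matrix $J$ by
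\[
 (Jf)(a)=\beta_{a-1}f(a-1)+\beta_af(a+1),\qquad
 \beta_a=\frac{\sqrt{(N-a)(N+a+1)}}{2N}\quad(0\le a\le N).
\]

\begin{lemma}\label{lem:spectrum}
We have $J\psi_\ell=t_\ell\psi_\ell$ with $t_\ell=1-(2\ell+1)/N$.
\end{lemma}

\begin{proof}
Let $p$ be an odd polynomial. Then $f=p\sqrt w$ vanishes at $0$ and at $N+1$. Since $w(a+1)/w(a)=(N-a)/(N+a+1)$,
\[
 (Jf)(a)=\sqrt{w(a)}\;\frac{(N+a)\,p(a-1)+(N-a)\,p(a+1)}{2N}.
\]
For $p(a)=a^{2\ell+1}$ the fraction equals $t_\ell\,a^{2\ell+1}$ plus lower odd powers of $a$. So $J$ is triangular in the basis $\{\psi_\ell\}$, with diagonal entries $t_\ell$. The basis is orthonormal and $J$ is symmetric, so $J$ is diagonal in it.
\end{proof}

Put $c=1-4H=1-2n/N$. Then $t_\ell>c$ for $\ell<n$ and $t_\ell<c$ for $\ell\ge n$. Expanding any $f\in\RR^N$ in the basis $\{\psi_\ell\}$, we get
\begin{equation}\label{eq:residual}
 \|(1-P)f\|\le\frac{\|(J-t)f\|}{t-c}\quad\text{if }t>c,
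 \qquad
 \|Pf\|\le\frac{\|(J-t)f\|}{c-t}\quad\text{if }t<c .
\end{equation}

\section{A family of approximate eigenvectors}\label{sec:waves}

Fix a site $b$ as in Theorem~\ref{thm:uniform} and put $s=\sqrt{1-4(b/K)^2}$, so that $s\ge\sqrt{2\eta}$. In this section and in the proof of Theorem~\ref{thm:uniform}, implied constants depend only on $\eta$. Near $b$ the entries $\beta_a$ are close to $s/2$. This suggests cutting off a sine wave to a neighborhood of $b$:
\[
 f_\theta(a)=\chi(a)\sin a\theta\quad(1\le a\le N),\qquad
 \chi(a)=\max\Bigl(0,\,1-\frac{|a-b|}{\sqrt K}\Bigr).
\]

\begin{lemma}\label{lem:waves}
Uniformly in $\theta\in[0,\pi]$, we have $\|(J-s\cos\theta)f_\theta\|=O(K^{-1/4})$.
\end{lemma}

\begin{proof}
Since $2\cos\theta\sin a\theta=\sin(a-1)\theta+\sin(a+1)\theta$, the entry of $(J-s\cos\theta)f_\theta$ at $a$ is
\[
 \Bigl[\beta_{a-1}\chi(a-1)-\frac s2\chi(a)\Bigr]\sin(a-1)\theta
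 +\Bigl[\beta_a\chi(a+1)-\frac s2\chi(a)\Bigr]\sin(a+1)\theta .
\]
This includes $a=1$ and $a=N$, because $\sin0=0$ and $\beta_N=0$. The entry vanishes unless $|a-b|\le\sqrt K+1$. For $0\le a\le N$,
\[
 |2\beta_a-s|\le\frac{|4\beta_a^2-s^2|}{s}=\frac{|b^2-a^2+N-a|}{sN^2}\le\frac{2|a-b|+1}{sN},
\]
and also $|\chi(a\pm1)-\chi(a)|\le K^{-1/2}$. So there are $O(K^{1/2})$ nonzero entries, each of size $O(K^{-1/2})$.
\end{proof}

The waves $f_\theta$ are not normalized: their norms are typically of order $K^{1/4}$. Lemma~\ref{lem:waves} says that the error is nevertheless small in absolute terms, and this is what makes the next argument work.

\section{Limiting behavior of the kernel}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For an interval $I\subset[0,\pi]$ define the vector
\[
 F_I=\frac2\pi\int_I f_\theta\,\sin b\theta\,d\theta .
\]
The functions $\sqrt{2/\pi}\,\sin a\theta$, $a\ge1$, are orthonormal on $[0,\pi]$. Since $\chi(b)=1$ and $0\le\chi\le1$, orthonormality and Bessel's inequality give
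\begin{equation}\label{eq:bessel}
 F_{[0,\pi]}=e_b,\qquad \|F_I\|^2\le\frac2\pi\int_I\sin^2b\theta\,d\theta\le|I| .
\end{equation}
Let $\varphi=\pi\rho(b/K)$. Thus $\cos\varphi$ is the point of $[-1,1]$ nearest to $c/s$. For $\theta\in[0,\pi]$ with $\theta\neq\varphi$, the number $s\cos\theta-c$ therefore has the sign of $\varphi-\theta$, and
\[
 |s\cos\theta-c|\ge s\,|\cos\theta-\cos\varphi|\ge2s\sin^2\frac{\theta-\varphi}2\ge\frac{2s}{\pi^2}(\theta-\varphi)^2 .
\]
By \eqref{eq:residual} with $t=s\cos\theta$ and Lemma~\ref{lem:waves},
\begin{equation}\label{eq:filter}
 \|(1-P)f_\theta\|=O\Bigl(\frac{K^{-1/4}}{(\theta-\varphi)^2}\Bigr)\quad(\theta<\varphi),
 \qquad
 \|Pf_\theta\|=O\Bigl(\frac{K^{-1/4}}{(\theta-\varphi)^2}\Bigr)\quad(\theta>\varphi).
\end{equation}
The first identity in \eqref{eq:bessel} gives
\[
 Pe_b-F_{[0,\varphi]}=PF_{[\varphi,\pi]}-(1-P)F_{[0,\varphi]} .
\]
In each of the two terms on the right, bound the contribution of $|\theta-\varphi|\le\delta$ by \eqref{eq:bessel}, and integrate \eqref{eq:filter} over the remaining $\theta$. With $\delta=K^{-1/6}$ this yields
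\begin{equation}\label{eq:column}
 \|Pe_b-F_{[0,\varphi]}\|\le2\sqrt\delta+O(K^{-1/4}/\delta)=O(K^{-1/12}).
\end{equation}
The entry of $Pe_b$ at $a$ is $P(a,b)$, and that of $F_{[0,\varphi]}$ is
\[
 \chi(a)\,\frac2\pi\int_0^\varphi\sin a\theta\,\sin b\theta\,d\theta=\chi(a)\bigl(S_\rho(a-b)-S_\rho(a+b)\bigr).
\]
Dropping the factor $\chi(a)$ changes this by at most $K^{-1/2}$, because $1-\chi(a)\le|a-b|/\sqrt K$ and $|S_\rho(a\pm b)|\le1/(\pi|a-b|)$ for $a\ne b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $\rho(x)>0$]
The kernel \eqref{eq:kernel} is even in each variable, so we may assume $x>0$. Apply Theorem~\ref{thm:uniform} with $a=m+i$, $b=m+j$ and any $\eta<\frac12-x$. We have $\rho(b/K)\to\rho(x)$ and $|S_\rho(a+b)|\le1/(a+b)\to0$. Hence
\begin{equation}\label{eq:limit}
 P(m+i,m+j)\to S_{\rho(x)}(i-j),\qquad\text{and in particular}\quad P(m,m)\to\rho(x).
\end{equation}
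Dividing gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:limit} uses only $n/K\to H\in(0,\frac12)$ and $m/K\to x$ with $0<|x|<\frac12$. It includes the regions where $\rho(x)$ is $0$ or $1$. For fixed $a,b\ge1$, Theorem~\ref{thm:uniform} gives instead $P(a,b)\to S_{\rho(0)}(a-b)-S_{\rho(0)}(a+b)$. This is the hard-wall limit found in \cite{NNS}.
\end{remark}

\begin{remark}\label{rem:range}
The range of $x$ in Theorem~\ref{thm:main} cannot be enlarged. At $x=0$ the denominator $P(0,0)$ is zero. For $x_*<|x|<\frac12$ the expression \eqref{eq:rho}, taken literally, is not real. The right side of \eqref{eq:main} is then equal to $1$ for $i=j$ and is unbounded in $i-j$. No such limit is compatible with the Cauchy--Schwarz inequality $P(a,b)^2\le P(a,a)P(b,b)$.
\end{remark}

\section{Conclusion and open questions}

The sine limit for symplectic diagrams rests on two facts: the kernel is a spectral projection of a tridiagonal matrix, and the entries of that matrix vary slowly. The polynomials $p_\ell$ enter only through their degrees and their orthogonality. Two questions are left open by the method.
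\begin{enumerate}
\item \textbf{Rate of convergence.} The estimate \eqref{eq:column} controls a whole column of $P$, and we do not expect the exponent $1/12$ to be optimal. Can better approximate eigenvectors give an error $O(1/K)$ for a single entry in the bulk?
\item \textbf{Edge regimes.} The Airy and discrete Hermite limits of \cite{NNS} do not follow from Theorem~\ref{thm:uniform}. Is there an equally short proof of them with the sine waves replaced by cut-off Airy or Hermite functions?
\end{enumerate}

\section{Appendix}

Here we prove Theorem~\ref{thm:main} when $\rho(x)=0$. By symmetry we may take $x=x_*$ and $H<\frac14$. Then $c=\sqrt{1-4x^2}\in(0,1)$, and we must show that the ratio in \eqref{eq:main} tends to $1$. Put $v_a=Pe_a$. Since $P$ is a projection commuting with $J$,
\begin{equation}\label{eq:rec}
 P(a,b)=\langle v_a,v_b\rangle,\qquad \|v_a\|^2=\sum_{\ell<n}\psi_\ell(a)^2,\qquad
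 Jv_a=\beta_{a-1}v_{a-1}+\beta_av_{a+1}.
\end{equation}
The $\beta_a$ decrease with $a$. Let $M$ be the least index with $2\beta_M\le c$. From
\[
 4\beta_a^2-c^2=\frac{(xK)^2-a^2+N-a}{N^2}
\]
we see that $M=xK+O(1)$ and that $\beta_{M+d}\to c/2$ for fixed $d$. As $m-M$ is bounded, the next lemma completes the proof.

\begin{lemma}
For large $K$ we have $v_M\neq0$, and $v_{M+d}=v_M+o(\|v_M\|)$ for every fixed $d\in\ZZ$.
\end{lemma}

\begin{proof}
\emph{Decay of eigenvectors.} Let $\ell<n$ and $0<q\le1$. We claim that
\begin{equation}\label{eq:decay}
 2\beta_a\le q\,t_\ell\quad\Longrightarrow\quad|\psi_\ell(a+1)|\le q\,|\psi_\ell(a)|\qquad(1\le a\le N).
\end{equation}
This is trivial for $a=N$. For $a<N$ the hypothesis also holds at $a+1$, so by downward induction
\[
 t_\ell|\psi_\ell(a+1)|\le\beta_a|\psi_\ell(a)|+\beta_{a+1}|\psi_\ell(a+2)|
 \le\frac{qt_\ell}2|\psi_\ell(a)|+\frac{t_\ell}2|\psi_\ell(a+1)|,
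\]
which proves the claim. Taking $q=1$ gives
\begin{equation}\label{eq:mono}
 \|v_a\|\le\|v_M\|\qquad(a\ge M).
\end{equation}
Given $\varepsilon>0$, choose $\tau\in(0,x)$ such that $2\beta_a\le c+\varepsilon/2$ for all $a\ge M-\tau K$ and all large $K$. Put $q=(c+\varepsilon/2)/(c+\varepsilon)$. If $t_\ell\ge c+\varepsilon$, then \eqref{eq:decay} gives $|\psi_\ell(a)|\le q^{\lfloor\tau K\rfloor}$ for $a\ge M$. Therefore
\begin{equation}\label{eq:conc}
 \|(J-c)v_a\|^2=\sum_{\ell<n}(t_\ell-c)^2\psi_\ell(a)^2\le\varepsilon^2\|v_M\|^2+Nq^{2\lfloor\tau K\rfloor}\qquad(a\ge M).
\end{equation}

\emph{A lower bound.} For $2\le a\le M$ we have $\beta_{a-1}>c/2$. Since $\|J\|\le1$, the recurrence in \eqref{eq:rec} gives $\|v_{a-1}\|\le\frac2c\|v_a\|+\|v_{a+1}\|$. Together with \eqref{eq:mono}, this shows that $\|v_{M-d}\|\le(1+2/c)^d\|v_M\|$ for $0\le d<M$. Take $d=\lfloor\sigma K\rfloor$ with $0<\sigma<x$. By \eqref{eq:limit}, $\|v_{M-d}\|^2\to\rho(x-\sigma)>0$. As $\sigma$ is arbitrarily small, $\|v_M\|\ge e^{-o(K)}$. The last term of \eqref{eq:conc} is thus negligible, and since $\varepsilon$ is arbitrary,
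\begin{equation}\label{eq:almost}
 Jv_a=c\,v_a+o(\|v_M\|)\qquad\text{uniformly in }a\ge M .
\end{equation}

\emph{Conclusion.} By \eqref{eq:rec}, \eqref{eq:mono} and \eqref{eq:almost}, we have $v_{M+d-1}-2v_{M+d}+v_{M+d+1}=o(\|v_M\|)$ for each fixed $d\ge1$. Hence
\[
 v_{M+d}=v_M+d\,(v_{M+1}-v_M)+o(\|v_M\|)\qquad(d\ge1).
\]
Now \eqref{eq:mono} gives $\limsup\|v_{M+1}-v_M\|/\|v_M\|\le2/d$ for every $d\ge1$, so this limit is zero. This proves the lemma for $d\ge0$. Finally, if it holds for $d$ and $d+1$, then by \eqref{eq:rec} and by \eqref{eq:almost} at $a=M$,
\[
 \beta_{M+d-1}v_{M+d-1}=Jv_{M+d}-\beta_{M+d}v_{M+d+1}=\frac c2\,v_M+o(\|v_M\|).
\]
So it holds for $d-1$, and therefore for all $d\in\ZZ$.
\end{proof}

\end{document}
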